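# Instance-Optimal Quantum State Certification at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

In quantum state certification, a tester receives copies of an unknown state $\rho$ and must decide, with error probability at most $\delta$, whether $\rho$ equals a known state $\sigma$ or is $\epsilon$-far from it. For entangled measurements and trace distance, O'Donnell and Wadhwa bounded the copy complexity in terms of the spectrum of $\sigma$. Their upper and lower bounds differ by polylogarithmic factors, by the amount of spectral mass discarded ($\epsilon^2$ versus $\epsilon$), and by a factor $\log(1/\delta)$.

We remove all three losses and extend the result beyond trace distance. For every $\sigma$, every $\delta\le 1/3$, and every Schatten $p$-norm with $1\le p\le2$, we determine up to universal constants the smallest distance that $n\ge\ln(1/\delta)$ copies can certify. In trace distance, the part of the copy complexity that depends on $\sigma$ grows only like $\sqrt{\log(1/\delta)}$. The upper bound comes from a new positive observable whose expectation is a product of determinants, combined with reverse hypercontractivity.

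## 1 Introduction

We study the problem of testing whether an unknown $d$-dimensional state $\rho$ equals a given hypothesis state $\sigma$. With entangled measurements and constant error probability, $\Theta(d/\epsilon^2)$ copies are needed in the worst case to detect that $\|\rho-\sigma\|_1\ge\epsilon$ [OW15, BOW19]. Many hypotheses are much easier. O'Donnell and Wadhwa [OW25] showed that the copy complexity $n$ for a given $\sigma$ and error probability $\delta\le1/3$ satisfies
$$
\tilde\Omega\left(\frac{\|\underline\sigma\|_{1/2}}{\epsilon^2}\right)\le n\le\tilde O\left(\frac{\|\overline\sigma\|_{1/2}}{\epsilon^2}\right)\log(1/\delta).\tag{1.1}
$$
Here $\underline\sigma$ and $\overline\sigma$ arise by deleting eigenvalues of total mass $O(\epsilon)$ and $O(\epsilon^2)$, and the tildes hide factors $\mathrm{polylog}(d/\epsilon)$.

Because the truncations differ, the two sides of (1.1) can be polynomially far apart in $d$. Even when the truncations agree, the logarithms leave open whether the $\frac12$-quasinorm is the right quantity. Finally, the factor $\log(1/\delta)$ comes from repeating a test, which is known to be wasteful for classical distributions [DGPP18]. We therefore ask:

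> *Up to universal constants, how accurately can $n$ copies certify a given state at a given confidence level?*

### 1.1 Our Results

Throughout, $d\ge2$ and $\sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d\ge0$. We fix $0<\delta\le1/3$ and write $L=\ln(1/\delta)>1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

**Definition 1.1 (Certification radius).** A measurement on $\rho^{\otimes n}$ *$(\epsilon,\delta)$-certifies $\sigma$ in Schatten $p$-norm* if it accepts $\rho=\sigma$, and rejects each $\rho$ with $\|\rho-\sigma\|_p\ge\epsilon$, with probability at least $1-\delta$. Let $\epsilon_p(\sigma,n,\delta)$ be the infimum of the $\epsilon$ for which such a measurement exists.

We group the eigenvalues by cumulative mass.

**Definition 1.2 (Halving buckets).** Put $t_1=1$. While $t_\ell>0$, let $I_\ell$ be the shortest initial run of unused indices with mass at least $t_\ell/2$. Put $d_\ell=|I_\ell|$, and let $t_{\ell+1}$ be the mass that remains. For $1\le p\le2$, define (with $0^0=1$)
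$$
\varphi_\ell(z)=\min\left\{d_\ell^{1-p/2}(t_\ell z)^{p/2},\ t_\ell z^{p-1}\right\},\qquad
\Phi_p(s)=\max_{z\ge0,\ \|z\|_2\le s}\Big(\sum_\ell\varphi_\ell(z_\ell)\Big)^{1/p}.
$$

**Theorem 1.3 (Main result; see Theorems 5.1 and 6.1).** Let $1\le p\le2$ and $q=p/(2-p)\in[1,\infty]$. For every state $\sigma$, every $\delta\le1/3$ and every integer $n\ge L$,
$$
\epsilon_p(\sigma,n,\delta)\ \asymp\ R_p(n,L):=\Phi_p\left(\frac{\sqrt L}{n}\right)+\sqrt{\frac{\|\sigma\|_q\,L}{n}}+\frac Ln .
$$

At $p=1$ and $p=2$ the theorem gives closed formulas for the copy complexity.

**Corollary 1.4 (Trace norm).** Let
$$
d_{\rm eff}(\epsilon)=\Big(\sum_{\ell:\ t_\ell\ge\epsilon}(d_\ell t_\ell)^{2/3}\Big)^{3/2}.
$$
There are universal $c,C>0$ such that, for $\epsilon\le c$, the copy complexity $n$ of $(\epsilon,\delta)$-certifying $\sigma$ in trace norm satisfies
$$
\frac{d_{\rm eff}(C\epsilon)\sqrt L+L}{\epsilon^2}\ \lesssim\ n\ \lesssim\ \frac{d_{\rm eff}(c\epsilon)\sqrt L+L}{\epsilon^2}.
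$$
Moreover, $d_{\rm eff}(\epsilon)\lesssim\|\sigma'\|_{1/2}$ whenever $\sigma'$ is obtained from $\sigma$ by deleting eigenvalues of total mass at most $\epsilon/16$.

The last statement shows that this upper bound implies the one in (1.1). The following examples, for small $\epsilon$, illustrate the three improvements.

- **Truncation.** Let $\lambda_1=1-\epsilon^{3/2}$, with the remaining mass spread evenly. The complexity is $\Theta(L/\epsilon^2)$ for every $d$. The upper bound in (1.1) is of order at least $dL/\sqrt\epsilon$.
- **Logarithms.** Let $\lambda_i\propto i^{-2}$ and $d\ge\epsilon^{-2}$. Then $d_{\rm eff}(\epsilon)\asymp\ln^{3/2}(1/\epsilon)$, while $\|\overline\sigma\|_{1/2}\asymp\ln^2(1/\epsilon)$. So the $\frac12$-quasinorm does not give the complexity up to constants.
- **Confidence.** The term that depends on $\sigma$ is multiplied by $\sqrt L$ in place of $L$, and this is optimal for every $\sigma$.

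**Corollary 1.5 (Hilbert–Schmidt norm).** For $\epsilon$ below a universal constant, the copy complexity of $(\epsilon,\delta)$-certifying $\sigma$ in Schatten 2-norm is
$$
\Theta\left(\frac{\sqrt L+\lambda_1L}{\epsilon^2}+\frac L\epsilon\right).
$$

For known $\sigma$, this improves the bound $O(L/\epsilon^2)$ of [BOW19], on which the tester of [OW25] is built.

Theorem 1.3 is tight for the radius, so a constant factor remains inside the argument of $d_{\rm eff}$. We do not treat $p>2$, and we make no claim about computational efficiency.

### 1.2 Related Work

**Instance-Optimal Distribution Testing.** The classical theory begins with Valiant and Valiant [VV17]. The formulation by radius follows [BW19, CC22], and the latter treats $\ell_p$ distances for $1\le p\le2$. The worst-case dependence on $\delta$ was found in [DGPP18]. The closest classical result is that of Zhang [Zha26], who treats every reference distribution and confidence level in total variation, and who also avoids constants inside $\epsilon$. That formula already separates a term depending on $n/\sqrt L$ from terms depending on $n/L$. Its proof uses independent symbol counts, which do not see the off-diagonal entries of a quantum state.

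**Quantum State Certification.** The closest quantum result is (1.1), and we know of no published improvement of it. Nearly instance-optimal bounds for unentangled measurements appear in [CLO22, CHLL22]. Later work studies limited entanglement [WC26] and testing in fidelity [SST26].

**Reverse Hypercontractivity.** We use the semigroup method of Mossel, Oleszkiewicz and Sen [MOS13]. Liu, van Handel and Verdú [LvHV18] used it to smooth tests in converse proofs, and Beigi, Datta and Rouzé [BDR18] developed the quantum theory. Here it serves to construct a tester.

## 2 Technical Overview

### 2.1 Prior Upper Bounds

The tester of [OW25] runs a Hilbert–Schmidt test on each pair of eigenvalue buckets. Dividing the error among the pairs costs logarithms. Each test is analyzed through its variance, so high confidence requires repetition. To avoid both losses, we want one statistic that covers all scales and has exponential error bounds.

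### 2.2 Our Tester

We give the $i$th eigenvector access to *slots* $1,\dots,r_i$ and antisymmetrize the copies that share a slot. This is a quantum relative of the splitting of symbols in [DK16]. Summing over assignments of copies to slots gives a positive observable $X$. Its mean is a product of principal minors, which equals $1$ under $\sigma$ and decays exponentially as $\rho$ moves away. Markov's inequality then gives soundness.

For completeness, we diagonalize $X$ using Jucys–Murphy elements, whose sum is the statistic of [OW15, BOW19]. This shows that $\sigma$ is accepted with probability at least $e^{-O(L)}$. Reverse hypercontractivity raises that probability to $1-\delta$ while changing the distance by a factor of four.

### 2.3 Lower Bound

As in [OW25], we perturb diagonal blocks independently and apply their quantum Ingster–Suslina method. We use a symmetrized form of the method; see also [Che26]. Our perturbations are centered random matrices of adjustable rank, shaped by $\sigma$. They do not require the eigenvalues in a bucket to be comparable. Choosing the rank handles all $p\in[1,2]$ together.

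### Organization

Section 3 lists the standard facts we use. Section 4 constructs the tester. Section 5 proves the lower bound, and Section 6 proves the upper bound and the corollaries.

## 3 Preliminaries

The *type* of a word in $[d]^k$ is its vector of letter counts. An operator on $(\mathbb C^d)^{\otimes k}$ is *type-preserving* if it is block diagonal with respect to types. Such an operator commutes with $D^{\otimes k}$ for every diagonal $D$.

### 3.1 Norms and Fidelity

We use Hölder's inequality for Schatten norms and its consequence
$$
\|G\|_p^p\le\min\left\{\mathrm{rank}(G)^{1-p/2}\|G\|_2^p,\ \|G\|_1^{2-p}\|G\|_2^{2p-2}\right\},\qquad1\le p\le2.\tag{3.1}
$$
We also use the McCarthy–Rotfel'd inequality $\operatorname{tr}(\sum_iA_i)^s\le\sum_i\operatorname{tr}A_i^s$, valid for $A_i\succeq0$ and $0<s\le1$. The fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ is multiplicative under tensor products and does not decrease under measurement.

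### 3.2 Probabilistic Estimates

**Fact 3.1** ([KHJ05, Theorem 1]). For $0\le\theta<1$, we have $\mathrm{KL}(\mathrm{Bin}(r,\theta)\,\|\,\mathrm{Poi}(r\theta))\le\theta^2/(1-\theta)$.

**Fact 3.2** (Hanson–Wright; [RV13, proof of Theorem 1.1]). There are universal $c_0,C_0>0$ with the following property. Let $u$ have independent uniform $\pm1$ entries, and let $M$ be real symmetric with zero diagonal and $\|M\|_\infty\le c_0$. Then $\mathbb E\,e^{u^TMu}\le e^{C_0\|M\|_2^2}$.

**Fact 3.3** (Chevet–Gordon). Let $A\succeq0$ be diagonal, and let $U$ have $k$ columns and independent uniform $\pm1$ entries. Then
$$
\mathbb E\|A^{1/2}U\|_\infty\le\sqrt{\pi/2}\left(\sqrt{\operatorname{tr}A}+\sqrt{k\|A\|_\infty}\right).
$$
This follows from the Gaussian case [HMT11, Proposition 10.1] by Jensen's inequality.

### 3.3 Jucys–Murphy Elements

The elements $J_t=\sum_{s<t}(s\,t)$ of the group algebra of $S_k$ commute. For scalars $x_t$,
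$$
\prod_{t=1}^k(x_t-J_t)=\sum_{\pi\in S_k}\mathrm{sgn}(\pi)\Big(\prod_{\text{cycles }\gamma\text{ of }\pi}x_{\min\gamma}\Big)\pi.\tag{3.2}
$$
This form of Jucys's identity follows by induction, since $k$ is either a fixed point or is inserted into a cycle by a unique transposition $(s\,k)$.

The *content* of a box in a Young diagram is its column index minus its row index.

**Fact 3.4** (Young's basis and Pieri's rule; see [CST10]). Let $0=k_{d+1}\le k_d\le\dots\le k_1=k$, and call $\{k_{i+1}+1,\dots,k_i\}$ *block $i$*. Every unitary representation of $S_k$ splits into orthogonal subspaces indexed by chains of diagrams $\emptyset=\nu^{d+1}\subseteq\dots\subseteq\nu^1$ with $|\nu^i|=k_i$, such that:

1. The projectors lie in the group algebra and commute with the permutations of each block.
2. On the subspace of a chain, a symmetric polynomial in the $J_t$ of block $i$ acts as its value at the contents of $\nu^i/\nu^{i+1}$.
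3. If that subspace contains a nonzero vector fixed by all permutations of block $i$, then $\nu^i/\nu^{i+1}$ has at most one box in each column. In particular, its contents are distinct.

## 4 A Determinantal Tester

Fix an integer $n\ge1$ and put $\mu_i=n\lambda_i$. Let $r_1\ge\dots\ge r_d\ge1$ be integers with $r_i\ge2\mu_i$, and set
$$
\Lambda=\mathrm{diag}(r_1,\dots,r_d),\qquad V=\sum_i\frac{\mu_i(\mu_i+\dots+\mu_d)}{r_i^2}.
$$
For any state $\rho$, the matrix $\Lambda+n(\rho-\sigma)$ is positive definite. Write its lower triangular Cholesky factor, with positive diagonal, as $\Lambda^{1/2}+E_\rho$. Then $E_\rho$ is lower triangular, $E_\sigma=0$, and
$$
n(\rho-\sigma)=E_\rho\Lambda^{1/2}+\Lambda^{1/2}E_\rho^\dagger+E_\rho E_\rho^\dagger.\tag{4.1}
$$
We write $\tilde\rho=(\rho+3\sigma)/4$. The goal of this section is the following theorem.

**Theorem 4.1.** There is a test on $4n$ copies that rejects $\sigma$ with probability at most $\delta/2$, and accepts each $\rho$ with $\|E_{\tilde\rho}\|_2^2\ge8(V+L)$ with probability at most $\delta$.

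### 4.1 The Statistic

For a slot $a\in[r_1]$, let $\Pi_a$ project onto the span of $\{|i\rangle:r_i\ge a\}$. For an assignment $\mathbf a\in[r_1]^k$, let
$$
\Pi_{\mathbf a}=\bigotimes_{t=1}^k\Pi_{a_t},\qquad A_{\mathbf a}=\sum_{\pi\in S_k:\ \mathbf a\circ\pi=\mathbf a}\mathrm{sgn}(\pi)\,\pi,
$$
where permutations act on the tensor factors. The operator $A_{\mathbf a}$ is a positive multiple of a projector and commutes with $\Pi_{\mathbf a}$. Hence
$$
W_k=\sum_{\mathbf a}\Pi_{\mathbf a}A_{\mathbf a}
$$
is positive semidefinite. It is also type-preserving and commutes with $S_k$. Put $b_i=r_i-\mu_i>0$, $B=\mathrm{diag}(b_i)$, and
$$
X_k=e^n\prod_i(b_i/r_i)^{r_i}\cdot(B^{-1})^{\otimes k}W_k\succeq0,
$$
with $W_0=1$. Draw $k\sim\mathrm{Poi}(n)$ and measure $X_k$ on $\rho^{\otimes k}$. We call the outcome $X$, and write $\mathbb P_\rho$ and $\mathbb E_\rho$ for this experiment.

**Lemma 4.2.** We have $\mathbb E_\sigma X=1$ and $\mathbb E_\rho X\le\exp(-\|E_\rho\|_2^2)$.

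*Proof.* For any matrix $Y$,
$$
\det(I+Y)=\sum_k\frac1{k!}\sum_{\pi\in S_k}\mathrm{sgn}(\pi)\operatorname{tr}(\pi Y^{\otimes k}).
$$
Multiplying these expansions over the slots gives
$$
\prod_a\det(I+\Pi_aY\Pi_a)=\sum_k\frac{\operatorname{tr}(W_kY^{\otimes k})}{k!}.
$$
Take $Y=nB^{-1/2}\rho B^{-1/2}$ and $\Gamma=\Lambda^{1/2}+E_\rho$, so that $I+Y=B^{-1/2}\Gamma\Gamma^\dagger B^{-1/2}$. Since the $r_i$ are nonincreasing, the $a$th determinant is a leading principal minor of $I+Y$. It equals $\prod_{i:r_i\ge a}\Gamma_{ii}^2/b_i$. Therefore
$$
\mathbb E_\rho X=\prod_i\left(\frac{\Gamma_{ii}^2}{r_i}\right)^{r_i}\le\exp\Big(2\sum_i\sqrt{r_i}\,(E_\rho)_{ii}\Big),
$$
using $\ln x\le x-1$ with $x=\Gamma_{ii}/\sqrt{r_i}$. Taking the trace of (4.1) shows that the exponent is $-\|E_\rho\|_2^2$. For $\rho=\sigma$, the product is $1$. ∎

### 4.2 The Statistic under the Hypothesis

We next show that the mean of $X$ under $\sigma$ is not carried by extremely rare outcomes.

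**Lemma 4.3.** Let $\mathbb P'$ be the probability measure with density $X$ with respect to $\mathbb P_\sigma$. Then $k$ has mean $n$ under $\mathbb P'$, and
$$
\mathrm{KL}(\mathbb P'\|\mathbb P_\sigma)=\mathbb E_\sigma[X\ln X]\le2V.
$$

*Proof.* We may measure the type $N=(N_1,\dots,N_d)$ first. Under $\sigma$, the $N_i$ are independent $\mathrm{Poi}(\mu_i)$ variables. Given $N$, the state is the uniform mixture of the words of type $N$, and $X_k$ acts as a scalar multiple of $W=W_k$. Since $W$ commutes with permutations, all these words give the same outcome distribution. We use the nonincreasing word $\mathbf w$. Its letter $i$ fills block $i$ of Fact 3.4, with $k_i=N_i+\dots+N_d$.

*Step 1: two matrix elements.* We have $\Pi_{\mathbf a}A_{\mathbf a}|\mathbf w\rangle=0$ unless $a_t\le r_{w_t}$ for all $t$ and equal letters receive distinct slots. The number of such admissible assignments is
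$$
M=\prod_ir_i(r_i-1)\cdots(r_i-N_i+1).
$$
Each contributes $1$ to $\langle\mathbf w|W|\mathbf w\rangle$.

Suppose $w_s>w_t=i$. An admissible assignment contributes $-1$ to $\langle\mathbf w|W(s\,t)|\mathbf w\rangle$ if $a_s=a_t$. Otherwise it contributes $0$, because the swap changes the multiset of letters in a slot. In a uniformly random admissible assignment, $a_t$ is uniform on $[r_i]$ and independent of $a_s\in[r_i]$. Thus
$$
\langle\mathbf w|W|\mathbf w\rangle=M,\qquad\langle\mathbf w|W(s\,t)|\mathbf w\rangle=-M/r_i.\tag{4.2}
$$
If $M=0$, then $X=0$ almost surely given $N$. So we assume $N_i\le r_i$ for all $i$.

*Step 2: the eigenvalues.* The numbers $r_{w_t}$ are nondecreasing in $t$. Hence the number of assignments fixed by $\pi$ and satisfying $a_t\le r_{w_t}$ for all $t$ is $\prod_\gamma r_{w_{\min\gamma}}$, where $\gamma$ runs over the cycles of $\pi$. By (3.2),
$$
W|\mathbf w\rangle=\prod_t(r_{w_t}-J_t)|\mathbf w\rangle.
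$$
Decompose $|\mathbf w\rangle=\sum_\nu|\mathbf w_\nu\rangle$ as in Fact 3.4. The projectors commute with $W$. So each nonzero $|\mathbf w_\nu\rangle$ is an eigenvector of $W$, with eigenvalue
$$
W_\nu=\prod_i\prod_{j=0}^{N_i-1}(r_i-c_{i,j}),
$$
where $c_{i,0}<c_{i,1}<\cdots$ are the contents of $\nu^i/\nu^{i+1}$. They are distinct because $|\mathbf w_\nu\rangle$ is fixed by the permutations of each block.

If $W_\nu\neq0$, then every factor is positive. Indeed, if some $c_{i,j}\ge r_i$, take the largest $i$ for which the first row of $\nu^i$ is longer than $r_i$. The first row of $\nu^{i+1}$ has length at most $r_i$. So $\nu^i/\nu^{i+1}$ contains a box of content $r_i$, and $W_\nu=0$.

*Step 3: a linear bound on the logarithm.* Let $h_i$ be the average of $1/(r_i-j)$ over $0\le j<N_i$, with $h_i=0$ if $N_i=0$. Both $c_{i,j}-j$ and $1/(r_i-j)$ are nondecreasing in $j$. If $W_\nu\ne0$, then $\ln x\le x-1$ and Chebyshev's sum inequality give
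$$
\ln\frac{W_\nu}M\le-\sum_{i,j}\frac{c_{i,j}-j}{r_i-j}\le-\sum_ih_i\sum_j(c_{i,j}-j).\tag{4.3}
$$
The inner sum on the right is the eigenvalue on $|\mathbf w_\nu\rangle$ of
$$
H_i=\sum_{t\in\text{block }i}J_t-\binom{N_i}2.
$$
Transpositions within a block fix $|\mathbf w\rangle$, so $H_i|\mathbf w\rangle=\sum_{s\le k_{i+1}<t\le k_i}(s\,t)|\mathbf w\rangle$. By (4.2), $\langle\mathbf w|WH_i|\mathbf w\rangle=-MN_ik_{i+1}/r_i$.

Multiply (4.3) by $W_\nu\|\mathbf w_\nu\|^2$, sum over $\nu$, and use $h_i\le1/(r_i-N_i+1)$. With $x_N=\mathbb E_\sigma[X\mid N]$, we obtain
$$
\mathbb E_\sigma[X\ln X\mid N]\le x_N\left(\ln x_N+\sum_i\frac{N_i}{r_i-N_i+1}\cdot\frac{k_{i+1}}{r_i}\right).\tag{4.4}
$$

*Step 4: averaging over types.* Put $\theta_i=\mu_i/r_i\le1/2$. By (4.2) and the definition of $X_k$,
$$
\mathbb P_\sigma(N)\,x_N=\prod_i\binom{r_i}{N_i}\theta_i^{N_i}(1-\theta_i)^{r_i-N_i}.
$$
So under $\mathbb P'$ the $N_i$ are independent binomials with means $\mu_i$, and $k$ has mean $n$.

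By Fact 3.1, the first term of (4.4) has $\mathbb P_\sigma$-expectation at most $2\sum_i\theta_i^2$. For the second term, the identity $\binom rN\frac N{r-N+1}=\binom r{N-1}$ gives
$$
\mathbb E'\frac{N_i}{r_i-N_i+1}\le\frac{\theta_i}{1-\theta_i}\le2\theta_i.
$$
Under $\mathbb P'$, the variable $k_{i+1}$ is independent of $N_i$ and has mean $\sum_{j>i}\mu_j$. The two terms together are at most $2V$. ∎

**Corollary 4.4.** There is a type-preserving operator $0\preceq T\preceq I$ on $4n$ copies such that
$$
\operatorname{tr}(\sigma^{\otimes4n}T)\ge\tfrac14e^{-4V},\qquad\operatorname{tr}(\rho^{\otimes4n}T)\le4e^{-\|E_\rho\|_2^2}\quad\text{for all }\rho.
$$

*Proof.* Accept exactly when $k\le4n$ and $X\ge1/4$. This uses at most $4n$ copies, and its acceptance operator $T$ is type-preserving. The second bound follows from Lemma 4.2 and Markov's inequality.

Under $\mathbb P'$, the events $k>4n$ and $X<1/4$ each have probability at most $1/4$. If $a$ is the acceptance probability under $\mathbb P_\sigma$, data processing therefore gives $2V\ge\frac12\ln(1/a)-\ln2$. This is the first bound. ∎

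### 4.3 Repairing Completeness

Let $S=\sigma^{\otimes4n}$. For a copy $s$, let $\mathcal D_s(Y)=\operatorname{tr}_s(\sigma_sY)\otimes I_s$, where $\sigma_s$ is $\sigma$ acting on that copy. Put $\mathcal L=\sum_s(\mathrm{id}-\mathcal D_s)$.

The next lemma is a reverse hypercontractive inequality in the sense of [MOS13, BDR18], and the proof follows their method. We give the proof because the exponent passes through zero, which is delicate for operators that do not commute with $S$.

**Lemma 4.5.** Let $Y\succ0$ be type-preserving, and put $Y_t=e^{-t\mathcal L}Y$. Then
$$
\operatorname{tr}(SY_{\ln4}^{-1})\le\big(\operatorname{tr}SY^{1/2}\big)^{-2}.
$$

*Proof.* Each $\mathcal D_s$ maps type-preserving operators to type-preserving operators, so all operators below commute with $S$. Compression to the support of $S$ commutes with $\mathcal D_s$ and with functions of these operators. We may therefore assume $\sigma\succ0$.

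Define $\mathcal E(A,A')=\operatorname{tr}(SA\,\mathcal LA')$ and
$$
\mathrm{Ent}(A)=\operatorname{tr}(SA\ln A)-\operatorname{tr}(SA)\ln\operatorname{tr}(SA).
$$
We first show that for type-preserving $A\succ0$,
$$
\mathrm{Ent}(A)\le\mathcal E(\ln A,A).\tag{4.5}
$$
Normalize $A$ so that $\omega=SA$ is a state, and let $\omega_s=S\mathcal D_s(A)=\operatorname{tr}_s(\omega)\otimes\sigma_s$. The operator $\ln\mathcal D_s(A)$ acts trivially on copy $s$, so it has the same mean in $\omega$ and $\omega_s$. Writing $D$ for quantum relative entropy, we get
$$
\mathcal E(\ln A,A)=\sum_s\operatorname{tr}\big((\omega-\omega_s)(\ln\omega-\ln\omega_s)\big)\ge\sum_sD(\omega\|\omega_s).
$$
The last sum equals $-\sum_sH(s\mid\text{other copies})_\omega-\operatorname{tr}(\omega\ln S)$. By strong subadditivity and the chain rule, these conditional entropies sum to at most $H(\omega)$. So the sum is at least $D(\omega\|S)=\mathrm{Ent}(A)$, which proves (4.5).

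Next let $A=\sum_xxP_x$ be the spectral decomposition. The numbers
$$
c(x,y)=\sum_s\operatorname{tr}\big(SP_x\mathcal D_s(P_y)\big)=\sum_s\operatorname{tr}\big(S\mathcal D_s(P_x)\mathcal D_s(P_y)\big)
$$
are nonnegative by the first expression and symmetric by the second. It follows that
$$
\mathcal E(f(A),g(A))=\tfrac12\sum_{x,y}c(x,y)(f(x)-f(y))(g(x)-g(y)).
$$
For $x,y>0$ and $0<|u|\le1$, we have
$$
-(x^{u-1}-y^{u-1})(x-y)\ge\frac{1-u}{u^2}(x^u-y^u)(\ln x^u-\ln y^u).
$$
To see this, use homogeneity and symmetry to take $x=e^h$ and $y=e^{-h}$ with $h\ge0$. The claim becomes $\sinh((1-u)h)\cdot\sinh h\ge(1-u)h\cdot\sinh(uh)/u$, which holds factor by factor. Applying (4.5) to $A^u$ now gives
$$
-\mathcal E(A^{u-1},A)\ge\frac{1-u}{u^2}\mathrm{Ent}(A^u).\tag{4.6}
$$

Finally, put $u=u(t)=1-e^t/2$ and $\psi(t)=u^{-1}\ln\operatorname{tr}(SY_t^u)$. Since $u'=u-1$ and $Y_t$ commutes with $S$, differentiation gives
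$$
\operatorname{tr}(SY_t^u)\,\psi'(t)=-\mathcal E(Y_t^{u-1},Y_t)-\frac{1-u}{u^2}\mathrm{Ent}(Y_t^u).
$$
By (4.6), this is nonnegative on $[0,\ln4]\setminus\{\ln2\}$. At $t=\ln2$, the function $\psi$ extends continuously with value $\operatorname{tr}(S\ln Y_t)$. Hence $\psi(\ln4)\ge\psi(0)$, which is the claim. ∎

*Proof of Theorem 4.1.* Take $T$ from Corollary 4.4, and put $a=\operatorname{tr}(ST)$ and $Z=e^{-(\ln4)\mathcal L}T$. The test measures $Z$ and accepts if the outcome is at least $\vartheta=\delta a^2/2$.

Apply Lemma 4.5 to $T+\eta I$ with $\eta>0$. Since $(T+\eta I)^{1/2}\succeq T$, we get $\operatorname{tr}(S(Z+\eta I)^{-1})\le a^{-2}$. By Markov's inequality, $\sigma$ is rejected with probability at most $(\vartheta+\eta)/a^2$. Letting $\eta\to0$ gives $\delta/2$.

Since $e^{-(\ln4)\mathcal L}=\prod_s(\frac14\mathrm{id}+\frac34\mathcal D_s)$, we have $\operatorname{tr}(\rho^{\otimes4n}Z)=\operatorname{tr}(\tilde\rho^{\otimes4n}T)$. So $\rho$ is accepted with probability at most
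$$
4e^{-\|E_{\tilde\rho}\|_2^2}/\vartheta\le128\exp\big(8V+L-\|E_{\tilde\rho}\|_2^2\big).
$$
If $\|E_{\tilde\rho}\|_2^2\ge8(V+L)$, this is at most $128\delta^7\le\delta$. ∎

## 5 Lower Bound

**Theorem 5.1.** For $n\ge L$ and $1\le p\le2$, we have $\epsilon_p(\sigma,n,\delta)\gtrsim R_p(n,L)$.

We first record two properties of the buckets. We then handle most buckets by random perturbations, and the remaining ones by fixed alternatives. In Sections 5.2 and 5.3 we assume $\delta<1/256$ and abbreviate $\epsilon_p=\epsilon_p(\sigma,n,\delta)$.

### 5.1 Bucketing

**Fact 5.2.** We have $t_{\ell+1}\le t_\ell/2$. If $d_\ell\ge16$, then $I_{\ell+1}$ exists, has mass at least $t_\ell/8$, and has all its eigenvalues at most $t_\ell/d_\ell$.

*Proof.* The first claim holds by construction. The last eigenvalue of $I_\ell$ is at most $t_\ell/d_\ell$, and so are all later ones. The other eigenvalues of $I_\ell$ have total mass below $t_\ell/2$. If $d_\ell\ge16$, it follows that $t_{\ell+1}\ge t_\ell/4$, and $I_{\ell+1}$ carries at least half of this. ∎

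Each $\varphi_\ell$ is continuous, concave and nondecreasing, with $\varphi_\ell(0)=0$. Hence
$$
\Phi_p(s)\le\Phi_p(Ks)\le K\,\Phi_p(s)\qquad(K\ge1).\tag{5.1}
$$

Fix $z$ attaining $\Phi_p(\sqrt L/n)$ and put $y_\ell=nz_\ell$, so that $\sum_\ell y_\ell^2\le L$. Call $\ell$ *regular* if
$$
z_\ell>0,\qquad nt_\ell>L,\qquad d_\ell>16\max\{1,y_\ell\}.
$$

### 5.2 Lower Bound from Low-Rank Perturbations

**Lemma 5.3.** We have $\epsilon_p^p\gtrsim\sum_{\ell\text{ regular}}\varphi_\ell(z_\ell)$.

*Proof.* We may assume that a regular bucket exists. Let $\gamma\le1/8$ be a small universal constant. For regular $\ell$, set
$$
k=k_\ell=\left\lfloor\min\{d_\ell/16,\ t_\ell/z_\ell\}\right\rfloor,\qquad x=x_\ell=\gamma\sqrt{t_\ell z_\ell/k}.
$$
Since $t_\ell/z_\ell>L/y_\ell\ge\sqrt L\ge\max\{1,y_\ell\}$, we have
$$
k\ge\max\{1,y_\ell/2\},\qquad kx\le\gamma t_\ell,\qquad kx^p\gtrsim\gamma^p\varphi_\ell(z_\ell).\tag{5.2}
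$$

*Construction.* Let $A$ be the restriction of $\sigma$ to $I_{\ell+1}$, and let $w=\operatorname{tr}A$. Fact 5.2 gives $w\ge t_\ell/8$ and $k\|A\|_\infty\le w/2$. Let $U$ be a $d_{\ell+1}\times k$ matrix of independent uniform signs, and put $G=A^{1/2}U$. Call $U$ *good* if $\|G\|_\infty^2\le25w$. By Fact 3.3 and Markov's inequality, this has probability at least $1/2$. Define
$$
\Delta_\ell=\frac xw(GG^T-kA)\cdot\mathbf 1[U\text{ is good}].
$$
This matrix has zero diagonal, and $\Delta_\ell\succeq-8\gamma A$ by (5.2). So $\rho=\sigma+\sum_\ell\Delta_\ell$, with independent choices for the regular $\ell$, is a state supported within the support of $\sigma$. Since $GG^T$ has rank at most $k$ and diagonal $kA$,
$$
\|\Delta_\ell\|_\infty\le25x,\qquad\|\Delta_\ell\|_2\le25x\sqrt k.\tag{5.3}
$$

*Distance.* Suppose $U$ is good, and let $P$ project onto the range of $G$. Then
$$
\operatorname{tr}(P\Delta_\ell)\ge\frac xw\big(kw-k^2\|A\|_\infty\big)\ge kx/2.
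$$
Hölder's inequality gives $\|\Delta_\ell\|_p^p\ge k(x/2)^p$. A random variable in $[0,1]$ with mean at least $1/2$ is at least $1/4$ with probability at least $1/3$. Therefore, with probability at least $1/3$,
$$
\|\rho-\sigma\|_p^p\ge\epsilon_0^p:=\tfrac14\sum_\ell k_\ell(x_\ell/2)^p.
$$

*Divergence.* Put $S=\sigma^{\otimes n}$ and $\bar\rho=\mathbb E\rho^{\otimes n}$, and work on the support of $S$. Let primes denote an independent copy of the construction. Then
$$
\Xi:=\operatorname{tr}(S^{-1/2}\bar\rho S^{-1/2}\bar\rho)=\mathbb E\big[\operatorname{tr}(\sigma^{-1/2}\rho\sigma^{-1/2}\rho')^n\big]\le\prod_\ell\mathbb E\,e^{nZ_\ell},
$$
where $Z_\ell=\operatorname{tr}(A^{-1/2}\Delta_\ell A^{-1/2}\Delta_\ell')$. Here we used that the inner trace is nonnegative and equals $1+\sum_\ell Z_\ell$.

Condition on $\Delta_\ell$ and put $M=(nx/w)\Delta_\ell$. Then $nZ_\ell=Y\cdot\mathbf 1[U'\text{ is good}]$, where $Y$ is the sum of $u^TMu$ over the $k$ columns $u$ of $U'$. Negating a row of $U'$ preserves goodness, and $M$ has zero diagonal. So both $Y$ and $nZ_\ell$ have mean zero. Since $e^Y-1-Y\ge0$, it follows that $\mathbb E\,e^{nZ_\ell}\le\mathbb E\,e^Y$.

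By (5.2) and (5.3),
$$
\|M\|_\infty\le400\gamma^2,\qquad k\|M\|_2^2\le(200\gamma^2y_\ell)^2.
$$
For small enough $\gamma$, Fact 3.2 gives $\mathbb E\,e^Y\le e^{y_\ell^2/2}$. Hence $\Xi\le e^{L/2}$.

*Conclusion.* Suppose a test $(\epsilon_0,\delta)$-certifies $\sigma$, and let $T$ be its rejection operator. Then $\operatorname{tr}(\bar\rho T)\ge(1-\delta)/3\ge1/4$. By Cauchy–Schwarz,
$$
\tfrac1{16}\le\Xi\cdot\operatorname{tr}(S^{1/2}TS^{1/2}T)\le\Xi\cdot\operatorname{tr}(ST)\le\sqrt\delta,
$$
which contradicts $\delta<1/256$. So $\epsilon_p\ge\epsilon_0$, and (5.2) completes the proof. ∎

### 5.3 Corner Cases

Write $R^\circ=\sqrt{\|\sigma\|_qL/n}+L/n$.

**Lemma 5.4.** We have $\epsilon_p\gtrsim R^\circ$.

*Proof.* Let $\eta=L/(4n)\le1/4$. If $F(\rho,\sigma)\ge1-\eta$, then
$$
F(\rho^{\otimes n},\sigma^{\otimes n})\ge e^{-2\eta n}=\sqrt\delta>4\delta.
$$
A test with both errors at most $\delta$ has outcome distributions of fidelity at most $4\delta$. So $\epsilon_p\ge\|\rho-\sigma\|_p$ for every such $\rho$. We use three choices.

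First, $\rho=(1-\eta)\sigma+\eta|d\rangle\langle d|$ has fidelity at least $1-\eta$. Its distance from $\sigma$ is at least $\eta(1-\lambda_d)\ge\eta/2$. This gives the term $L/n$.

Second, suppose $\lambda_1\ge3/4$. As in [OW25], let $\rho=O\sigma O^\dagger$, where $O$ rotates the first two eigenvectors by an angle $\theta$. Take $\sin^2\theta=\eta$. Then $F(\rho,\sigma)\ge|\operatorname{tr}\sigma O|^2\ge1-\eta$, and
$$
\|\rho-\sigma\|_p\ge(\lambda_1-\lambda_2)\sqrt\eta\ge\tfrac12\sqrt{\eta\|\sigma\|_q}.
$$

Third, suppose $\lambda_1<3/4$. The shortest initial segment of mass at least $1/4$ and its complement both have mass at most $3/4$. One of them, call it $J$, satisfies $\|\lambda_J\|_q\ge\|\sigma\|_q/2$. By the equality case of Hölder's inequality, there is a Euclidean unit vector $u\ge0$ on $J$ with $\|(\sqrt{\lambda_i}u_i)_i\|_p=\|\lambda_J\|_q^{1/2}$.

Increase $\lambda_i$ by $\frac12\sqrt{\eta\lambda_i}\,u_i$ for $i\in J$. The total increase is at most $\sqrt{3\eta}/4\le1/4$, and we remove it proportionally from the complement of $J$. The resulting diagonal state has classical $\chi^2$-divergence at most $\eta/4+4\cdot3\eta/16=\eta$ from $\sigma$. Its fidelity is thus at least $1-\eta$, and its distance is at least $\frac12\sqrt{\eta\|\sigma\|_q/2}$. ∎

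**Lemma 5.5.** We have $\sum_{\ell\text{ not regular}}\varphi_\ell(z_\ell)\lesssim(R^\circ)^p$.

*Proof.* Buckets with $z_\ell=0$ contribute nothing. For the others, we use $z_\ell\le L/n$ and the geometric decay of $t_\ell$.

If $nt_\ell\le L$, then $\varphi_\ell(z_\ell)\le t_\ell(L/n)^{p-1}$. These terms sum to at most $2(L/n)^p$.

If $d_\ell\le16$, then $t_\ell\le32\lambda_1$ and $\varphi_\ell(z_\ell)\le4(t_\ell L/n)^{p/2}$. These terms sum to $O((\lambda_1L/n)^{p/2})$, and $\lambda_1\le\|\sigma\|_q$.

If $d_\ell\le16y_\ell$, then $z_\ell\le16y_\ell^2/(nd_\ell)$. For $p<2$, Hölder's inequality bounds the sum of these terms by
$$
\sum_\ell d_\ell^{1-p/2}\Big(\frac{t_\ell}{d_\ell}\Big)^{p/2}\Big(\frac{16y_\ell^2}n\Big)^{p/2}\le\Big(\frac{16L}n\Big)^{p/2}\Big(\sum_\ell d_\ell(t_\ell/d_\ell)^q\Big)^{1-p/2}.
$$
The mean eigenvalue in $I_\ell$ is at least $t_\ell/(2d_\ell)$. By convexity, the right side is at most $(32\|\sigma\|_qL/n)^{p/2}$. For $p=2$, the same bound follows from $t_\ell/d_\ell\le2\lambda_1$. ∎

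### 5.4 Instance-Optimal Lower Bound

*Proof of Theorem 5.1.* For $\delta<1/256$, combine Lemmas 5.3, 5.4 and 5.5. For general $\delta\le1/3$, we have $4\delta(1-\delta)\le\delta^{1/10}$. So the majority vote of 121 independent runs has error at most $(4\delta(1-\delta))^{121/2}\le\delta^6<1/256$. By (5.1),
$$
\epsilon_p(\sigma,n,\delta)\ge\epsilon_p(\sigma,121n,\delta^6)\gtrsim R_p(121n,6L)\gtrsim R_p(n,L).\qquad∎
$$

## 6 Upper Bound

**Theorem 6.1.** For $n\ge L$ and $1\le p\le2$, we have $\epsilon_p(\sigma,n,\delta)\lesssim R_p(n,L)$.

For each $n\ge L$, we construct a test on $13n$ copies with radius $O(R_p(n,L))$. This suffices. If $n\ge26L$, apply the construction with $\lfloor n/13\rfloor$ in place of $n$ and use (5.1). Otherwise $R_p(n,L)\ge1/26$, while the radius never exceeds $2$.

### 6.1 Choosing the Slots

The numbers $r_i$ come from a separating hyperplane for the program that defines $\Phi_p$. Put $s=\sqrt L/n$.

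**Lemma 6.2.** There is a Euclidean unit vector $u\ge0$ such that, for all $z\ge0$ and $K\ge1$,
$$
\langle u,z\rangle\le Ks\quad\Longrightarrow\quad\sum_\ell\varphi_\ell(z_\ell)\le2K\,\Phi_p(s)^p.
$$

*Proof.* By concavity, it is enough to treat $K=1$. The set $\{z\ge0:\sum_\ell\varphi_\ell(z_\ell)\ge2\Phi_p(s)^p\}$ is closed and convex. If it is empty, any nonnegative unit vector works. Otherwise, its point $z^*$ of least norm has $\|z^*\|_2>s$. Take $u=z^*/\|z^*\|_2$. Every $z$ in the set then satisfies $\langle u,z\rangle\ge\|z^*\|_2>s$. ∎

Let $h\ge1$ be the last bucket with $nt_h\ge L$. Put $\tau_\ell=nt_\ell$ for $\ell\le h$, and $\tau_{h+1}=L$. Let $v=u+(1,0,\dots,0)$, so that $\|v\|_2\le2$. For $\ell\le h$, define
$$
a_\ell=\min_{j\le\ell:\ v_j>0}\frac{\tau_j}{\sqrt L\,v_j}\ \ge\ \frac12.
$$
Let $\ell(i)=\ell$ if $i\in I_\ell$ with $\ell<h$, and let $\ell(i)=h$ for all other $i\in[d]$. Set
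$$
r_i=\lceil2\mu_i+a_{\ell(i)}\rceil\le2\mu_i+3a_{\ell(i)}.\tag{6.1}
$$
These are nonincreasing positive integers with $r_i\ge2\mu_i$, as Section 4 requires. Since $\tau_\ell/\tau_j\le2^{j-\ell}$ for $j\le\ell\le h$,
$$
V\le\sum_{\ell\le h}\frac{\tau_\ell^2}{a_\ell^2}\le L\sum_{\ell\le h}\sum_{j\le\ell}4^{j-\ell}v_j^2\le6L.\tag{6.2}
$$

### 6.2 Proof of Upper Bound

Let $P_\ell$ project onto the coordinates in $I_\ell$, and put $Q_\ell=I-P_1-\dots-P_{\ell-1}$. The tester runs two tests and accepts if both accept.

1. **Determinantal test.** Run the test of Theorem 4.1 on $4n$ copies, with the choice (6.1).
2. **Mass test.** Measure $9n$ copies in the eigenbasis of $\sigma$. Reject if, for some $\ell\le h+1$, more than $18\tau_\ell$ outcomes lie in the range of $Q_\ell$.

By the Chernoff bound, the mass test rejects $\sigma$ with probability at most
$$
\sum_{\ell\le h+1}e^{-3\tau_\ell}\le\delta^3+\sum_{j\ge0}\delta^{3\cdot2^j}\le\delta/2.
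$$
So the tester accepts $\sigma$ with probability at least $1-\delta$. If $n\operatorname{tr}(Q_\ell\rho)>4\tau_\ell$ for some $\ell\le h+1$, the mass test accepts $\rho$ with probability at most $e^{-36\tau_\ell/8}\le\delta$. In view of Theorem 4.1 and (6.2), Theorem 6.1 now follows from the next lemma.

**Lemma 6.3.** Suppose that $E=E_{\tilde\rho}$ satisfies $\|E\|_2^2\le56L$, and that $n\operatorname{tr}(Q_\ell\rho)\le4\tau_\ell$ for all $\ell\le h+1$. Then $\|\rho-\sigma\|_p\lesssim R_p(n,L)$.

*Proof.* By (6.1), we can write $\Lambda^{1/2}=\alpha+\beta$, where $\alpha$ and $\beta$ are diagonal with
$$
0\le\alpha_{ii}\le\sqrt{2\mu_i},\qquad0\le\beta_{ii}\le\sqrt{3a_{\ell(i)}}.
$$
Applying (4.1) to $\tilde\rho$ gives $\frac n4(\rho-\sigma)=\Delta_1+\Delta_2$, where
$$
\Delta_1=E\alpha+\alpha E^\dagger+EE^\dagger,\qquad\Delta_2=E\beta+\beta E^\dagger.
$$

*The first part.* Since $\frac1p=\frac12+\frac1{2q}$, Hölder's inequality gives
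$$
\|\Delta_1\|_p\le2\|E\|_2\|\alpha\|_{2q}+\|E\|_2^2\lesssim\sqrt{nL\|\sigma\|_q}+L.\tag{6.3}
$$
Similarly, for $\ell\le h+1$,
$$
\|Q_\ell\Delta_1Q_\ell\|_1\le2\|E\|_2\|\alpha Q_\ell\|_2+\|E\|_2^2\lesssim\sqrt{L\tau_\ell}+L\lesssim\tau_\ell.
$$
The hypothesis on the masses gives $n\|Q_\ell(\rho-\sigma)Q_\ell\|_1\le5\tau_\ell$. Therefore
$$
\|Q_\ell\Delta_2Q_\ell\|_1\lesssim\tau_\ell\qquad(\ell\le h+1).\tag{6.4}
$$

*The second part.* For $\ell\le h$, put $G_\ell=(\frac12P_\ell+Q_{\ell+1})\Delta_2P_\ell$, and let $G=\sum_{\ell\le h}G_\ell$. Then
$$
\Delta_2=G+G^\dagger+Q_{h+1}\Delta_2Q_{h+1}.
$$
The last term has trace norm $O(L)$ by (6.4). Each $G_\ell$ has rank at most $d_\ell$, and (6.4) gives $\|G_\ell\|_1\lesssim nt_\ell$. Because $E$ is lower triangular, $P_\ell EQ_\ell=P_\ell EP_\ell$. Hence
$$
\|G_\ell\|_2\le\|E\beta P_\ell\|_2+\|P_\ell E\beta Q_\ell\|_2\le2\sqrt{3a_\ell}\,\|EP_\ell\|_2.
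$$

Put $z_\ell=\|G_\ell/n\|_2^2/t_\ell$ for $\ell\le h$, and $z_\ell=0$ for $\ell>h$. By (3.1), $\|G_\ell/n\|_p^p\lesssim\varphi_\ell(z_\ell)$. Since $u_\ell a_\ell\le\tau_\ell/\sqrt L$,
$$
\langle u,z\rangle\le\sum_{\ell\le h}\frac{12u_\ell a_\ell\|EP_\ell\|_2^2}{n\tau_\ell}\le\frac{12\|E\|_2^2}{n\sqrt L}\le672\,s.
$$
Finally, $GG^\dagger=\sum_\ell G_\ell G_\ell^\dagger$. The McCarthy–Rotfel'd inequality and Lemma 6.2 give
$$
\|G/n\|_p^p\le\sum_\ell\|G_\ell/n\|_p^p\lesssim\sum_\ell\varphi_\ell(z_\ell)\lesssim\Phi_p(s)^p.
$$
Thus $\|\Delta_2\|_p\lesssim n\Phi_p(s)+L$. Together with (6.3), this proves the lemma. ∎

### 6.3 Proofs of the Corollaries

If $\epsilon$ is below a small universal constant, any successful tester uses $n\ge L$ copies. Otherwise Theorem 5.1 would give $\epsilon\ge\epsilon_p(\sigma,\lceil L\rceil,\delta)\gtrsim1$. So Theorem 1.3 applies in both proofs below.

*Proof of Corollary 1.4.* For $p=1$, we have $\varphi_\ell(z)=\min\{\sqrt{d_\ell t_\ell z},t_\ell\}$ and $\|\sigma\|_q=1$. For any $\eta>0$, Hölder's inequality and its equality case give
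$$
\max_{z\ge0,\ \|z\|_2\le s}\ \sum_{\ell:\,t_\ell\ge\eta}\sqrt{d_\ell t_\ell z_\ell}=\sqrt{s\,d_{\rm eff}(\eta)}.
$$
The buckets with $t_\ell<\eta$ contribute at most $2\eta$ to $\Phi_1(s)$. If some term at the maximizer above exceeds its $t_\ell$, that bucket alone shows $\Phi_1(s)\ge\eta$. Hence
$$
\min\left\{\eta,\sqrt{s\,d_{\rm eff}(\eta)}\right\}\le\Phi_1(s)\le\sqrt{s\,d_{\rm eff}(\eta)}+2\eta.
$$
Insert this in Theorem 1.3 with $s=\sqrt L/n$. Taking $\eta=c\epsilon$ gives the upper bound on $n$, and taking $\eta=C\epsilon$ gives the lower bound.

For the last statement, note that $d_{\rm eff}(\epsilon)^{1/2}\le\sum_{t_\ell\ge\epsilon}\sqrt{d_\ell t_\ell}$. The buckets with $d_\ell<16$ contribute $O(1)$ in total, while $\operatorname{tr}\sqrt{\sigma'}\ge15/16$. For each other bucket in the sum, Fact 5.2 shows that $I_{\ell+1}$ retains mass at least $t_\ell/16$ in $\sigma'$, in eigenvalues of size at most $t_\ell/d_\ell$. So $I_{\ell+1}$ contributes at least $\sqrt{d_\ell t_\ell}/16$ to $\operatorname{tr}\sqrt{\sigma'}=\|\sigma'\|_{1/2}^{1/2}$. ∎

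*Proof of Corollary 1.5.* For $p=2$, we have $\varphi_\ell(z)=t_\ell z$, so $\Phi_2(s)^2=s(\sum_\ell t_\ell^2)^{1/2}\asymp s$. Thus
$$
R_2(n,L)\asymp\sqrt{\frac{\sqrt L+\lambda_1L}n}+\frac Ln.
$$
Solving for $n$ gives the claim. ∎
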